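# Steering an Octopus Tentacle without Internal Friction by Arbitrarily Small Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planar tentacle model of Cacace, Lai and Loreti, an inextensible elastic rod driven by bounded curvature controls. We assume that there is no internal friction and that the controls act along the whole rod, possibly degenerating at the tip. The curvature bound is either penalized, as in their model, or absent, as in Euler's dynamic elastica. We prove that every continuous evolution of the tangent angle is uniformly approximated by smooth motions whose controls are arbitrarily small in the sup norm. The initial and final states can be prescribed exactly, among smooth states whose last piece is straight and has no normal velocity. Any two such states can therefore be joined in arbitrarily short time by arbitrarily small controls. For these initial states we compute the infimum of the dynamic optimal control problem of the model, and we show that it is not attained unless the tip starts at its best position. Finally, we show that a constant internal friction, or a bound on the rate of the control, destroys the phenomenon.

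## 1. Introduction

Cacace, Lai and Loreti [3] describe an octopus tentacle as an inextensible planar rod whose muscles are modeled by a control $u$ with values in $[-1,1]$. They identify the shapes that the muscles can hold at rest, and they derive optimality conditions for the problem of bringing the tip to a target and stopping there. Behind both problems lies a more basic question: which motions can muscles of limited strength produce? At rest, weak muscles only produce nearly straight shapes. We show that in motion, and without internal friction, their strength is no limitation.

The unknowns are a curve $q(s,t)\in\mathbb R^2$ and a multiplier $\sigma(s,t)$, defined on $D=[0,1]\times[0,T]$. They satisfy

$$
\begin{cases}
\rho q_{tt}+\beta q_t=(\sigma q_s-Hq_{ss}^\perp)_s-(Gq_{ss}+Hq_s^\perp)_{ss},\qquad |q_s|=1,\\
q(0,t)=0,\quad q_s(0,t)=-e_2,\\
q_{ss}(1,t)=q_{sss}(1,t)=0,\quad \sigma(1,t)=0,
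\end{cases}\tag{1}
$$

where $(a,b)^\perp=(b,-a)$, $v\times w=v\cdot w^\perp$, and
$$G=\varepsilon+\nu(|q_{ss}|^2-\omega^2)_+,\qquad H=\mu(\omega u-q_s\times q_{ss}).$$

Throughout, the coefficients are smooth functions of $s\in[0,1]$, subject to the following assumptions.

- The density $\rho$, the stiffness $\varepsilon$ and the curvature threshold $\omega$ are positive. The environmental friction $\beta$ is nonnegative.
- The muscle strength $\mu$ is positive on $[0,1)$, and $\mu(1)=\mu_s(1)=0$. It may vanish to infinite order at the tip, as in the simulations of [3].
- The curvature penalty satisfies either $\nu>0$ on $[0,1]$ (the tentacle) or $\nu\equiv0$ (the controlled dynamic elastica).

We identify $\mathbb R^2$ with $\mathbb C$. A *motion* is a map $q(s,t)=\int_0^s e^{i\theta(y,t)}dy$ with $\theta\in C^\infty(D)$ and $\theta(0,t)=-\pi/2$. A *state* is the pair $(q,q_t)$ of a motion at one instant. A state has a *straight tip* if $q_{ss}=0$ and $q_s\times q_t=0$ near $s=1$. A solution of (1) is *regular* if $q$ is a motion, $\sigma$ and $u$ are Lipschitz, and the two expressions in parentheses in (1) are smooth. Regular solutions satisfy (1) pointwise.

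**Theorem 1.** *Under the above assumptions, let $T,\delta>0$, and let $\hat\theta$ be a continuous function on $D$ with $\hat\theta(0,t)=-\pi/2$. Let $(q^0,v^0)$ and $(q^1,v^1)$ be states with a straight tip, whose angles differ by less than $\delta$ from $\hat\theta(\cdot,0)$ and $\hat\theta(\cdot,T)$ respectively. Then (1) has a regular solution with*
$$(q,q_t)(\cdot,0)=(q^0,v^0),\qquad (q,q_t)(\cdot,T)=(q^1,v^1),$$
*and*
$$|\theta-\hat\theta|<\delta,\qquad |u|<\delta\qquad\text{on }D.$$

Interpolating linearly between the two angles gives the following consequence.

**Corollary 2.** *Under the same assumptions, any two states with a straight tip are joined, in any time $T>0$, by a regular solution whose control is as small as desired in the sup norm.*

The theorem also settles the dynamic optimal control problem posed in [3]. For an initial state with a straight tip and any target in the closed unit disc, the infimum of the cost is zero. It is not attained unless the tip starts at the target (Corollary 11).

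The following table places the result among neighboring models.

| Model | Tracking by arbitrarily small controls |
|---|---|
| Linear Euler–Bernoulli beam | no |
| Dynamic elastica, $\nu\equiv0$, $\beta\ge0$ | yes |
| Tentacle, $\nu>0$, $\beta\ge0$ | yes |
| Either of the last two, with constant internal friction | no |

In the linear beam every mode is an oscillator forced by $O(\sup|u|)$, so the phenomenon is nonlinear. The last row follows from Proposition 12.

Our controls oscillate very fast. Our solutions in general exceed the threshold $\omega$, which (1) penalizes but does not enforce. For $\nu\equiv0$, the control and the initial state determine the regular solution (Proposition 13). For $\nu>0$ the bending law has corners, and we make no uniqueness claim.

The proof starts from the fact that each motion requires one definite control. We remove almost all of it by superposing short wrinkles, which are nearly free oscillations of the rod and cost little to sustain. When $\nu>0$, many successive travelling waves spread the curvature until the nonlinear bending law supplies the missing moment. When $\nu\equiv0$, we first solve the problem with a fictitious penalty. We then reproduce that penalty by pulsating wrinkles, which make the rod vibrate along its axis and thereby stiffen it.

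We now discuss earlier work. The model is developed further in [4], where reaching and grasping are treated numerically. Local well-posedness of the closed dynamic elastica is proved in [2]. For geometrically exact beams, Rodriguez and Leugering [14] obtain boundary stabilization for small data. Thys et al. [15] obtain controllability of Cosserat rods that are fully actuated by forces of unrestricted size. Fast oscillations are an established tool for global controllability [1, 6]. Recently Niu and Xiang [13] used high-frequency wave packets to control the cubic Schrödinger equation on the circle in small time, with controls that are localized but large. We know of no earlier global controllability result for a nonlinear rod in which both the time and the control are arbitrarily small.

The construction borrows three ideas. The first is the iterated corrugation of Nash and Kuiper [12, 10], brought to evolution equations by De Lellis and Székelyhidi (see [7]). The corrugation involving a Bessel function appears in [5]. The second is stiffening by fast axial excitation, which goes back to Kapitza and Chelomei (see [8]). The third is the solution of an evolution equation sideways in a Gevrey class, as in flatness-based motion planning [11]. Convex integration has been applied to one-dimensional elastodynamics with a nonconvex energy [9]. Here the bending energy is strictly convex, and the flexibility comes from dispersion.

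In Section 2 we express the control in terms of the motion. Section 3 computes the effect of wrinkles, and Section 4 proves Theorem 1. Section 5 treats the optimal control problem, the limits of the theorem, and uniqueness.

## 2. The control as a residual moment

In this section we reduce (1) to a scalar condition on the motion, and we explain how to modify a motion without displacing its tip.

For a motion we write $n=iq_s$ and $\kappa=\theta_s$. Thus $q_{ss}=\kappa n$ and $q_s\times w=n\cdot w$. A state is described by its angle $\theta^0$ and its angular velocity $\Omega$, where $\Omega(0)=0$. States with a straight tip are dense among all states in $H^2\times L^2$. To see this, cut off $\theta^0_s$ and $\Omega$ near $s=1$, and add to $\Omega$ a narrow bump near the tip that cancels the normal velocity.

### 2.1. The residual

Put $E=\varepsilon+\mu$ and
$$f(s,\kappa)=E\kappa+\nu(\kappa^2-\omega^2)_+\kappa .$$
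For any smooth map $q:D\to\mathbb C$, inextensible or not, define
$$F[q](s,t)=-\int_s^1(\rho q_{tt}+\beta q_t)\,dy,\qquad M[q](s,t)=\int_s^1 q_s\times F[q]\,dy .$$
These are the force and the moment needed to produce $q$. The *residual* of a motion is
$$d[q]=M[q]-f(s,\kappa).$$

**Lemma 3.** *Every regular solution satisfies $d[q]=-\mu\omega u$. Conversely, a motion whose residual vanishes near $s=1$ gives a regular solution with $u=-d[q]/(\mu\omega)$, extended by zero at the tip.*

*Proof.* Let $m=G\kappa-H=f-\mu\omega u$. Since $q_s^\perp=-n$ and $q_{ss}^\perp=\kappa q_s$, the expressions in parentheses in (1) are $(\sigma-H\kappa)q_s$ and $mn$. The equation therefore reads
$$\rho q_{tt}+\beta q_t=\big((\sigma-H\kappa+m\kappa)q_s-m_sn\big)_s.\tag{2}$$
For a regular solution, $\kappa$ and $\mu$ are $O((1-s)^2)$, hence so is $m$. The vector differentiated in (2) thus vanishes at $s=1$, and it equals $F[q]$. Its normal component gives $m=M[q]$.

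Conversely, the stated $u$ gives $m=M[q]$, and $\sigma=F[q]\cdot q_s+H\kappa-m\kappa$ gives (2). Near the tip $f(s,\kappa)=M[q]=O((1-s)^2)$. Hence $\kappa=\kappa_s=\sigma=0$ at $s=1$. ∎

### 2.2. Restoring the position of the tip

Let $0<s_1<1$ and $U=(0,s_1)\times(0,T)$. A motion is *bent on* $(0,s_1)$ if $\theta(\cdot,t)$ is nonconstant there for each $t\in(0,T)$. Equivalently, $|q(s_1,t)|<s_1$ for these $t$.

A *variation* of $q$ is a motion equal to $q$ outside a compact subset of $U$. Variations of a bent motion are bent. They leave the residual unchanged for $s\ge s_1$ and for $t$ near $0$ and $T$.

**Lemma 4.** *Let $q$ be bent on $(0,s_1)$, and let $\mathcal T\subset(0,T)$ be compact. There is $\chi\in C_c^\infty(0,s_1)$ with the following properties. Let $z\in C^\infty(D;\mathbb C)$ be sufficiently close to $q_s$ in the sup norm, and equal to $q_s$ for $t\notin\mathcal T$. Then*
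$$\int_0^1 z\,e^{i\chi\,c\cdot n}\,ds=q(1,t)$$
*has a unique small solution $c(t)\in\mathbb C$. It is smooth in $t$ and in any parameter on which $z$ depends smoothly. Moreover $|c|\le C|r|$, where $r=q(1,t)-\int_0^1z\,ds$.*

*Let $\mathcal D=\partial_t$ or $\mathcal D=h^2\partial_t$, and let $0<h,\eta\le1$. If $\mathcal D^jz=O(1)$ and $\mathcal D^jr=O(\eta)$ for $j\le2$, then $\mathcal D^jc=O(\eta)$ for $j\le 2$.*

*Proof.* By compactness, there is a closed interval in $(0,s_1)$ on which $\theta(\cdot,t)$ is nonconstant for all $t$ near $\mathcal T$. Take $\chi\ge0$ positive on this interval. The equation is
$$\Psi(t,c):=\int_0^1z\,(e^{i\chi\, c\cdot n}-1)\,ds=r(t).$$
For $z=q_s$, the differential of $\Psi$ at $c=0$ is the positive definite map $c\mapsto\int\chi\,(c\cdot n)\,n\,ds$. The implicit function theorem applies uniformly near $\mathcal T$. Outside $\mathcal T$ we take $c=0$.

Since $\Psi(t,0)=0$, the derivatives $\mathcal D^j\Psi$ at fixed $c$ are $O(|c|)$. Differentiating the equation twice gives the last assertion. ∎

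We call $\int_0^s z\,e^{i\chi\,c\cdot n}dy$ the *closure* of $z$. If $z=q_s$ outside a compact subset of $U$, its closure equals $q$ outside a compact subset of $U$. If also $|z|=1$, the closure is a variation.

## 3. Wrinkles

Here we compute how oscillations of wavelength $h$ and period $h^2$ change the curvature and the moment. Throughout the section, $q$ is a fixed motion, bent on $(0,s_1)$.

### 3.1. A two-scale formula

A *profile* is a smooth function $a(s,t,\xi,\zeta,h)$, defined for $(s,t)\in D$ and small $h\ge0$, and $2\pi$-periodic in $\xi$ and $\zeta$. We write $a_0$ for its value at $h=0$ and $\langle a\rangle$ for its mean in $\xi$. A profile is *localized* if it vanishes for $(s,t)$ outside a compact subset of $U$. It is *oscillating* if it is localized and $\langle a\rangle=0$.

Given a smooth $k(s,t)>0$ and a constant $N$, we evaluate profiles at
$$\xi=\frac1h\int_0^sk(y,t)\,dy+\frac{Nt}{h^2},\qquad \zeta=\frac t{h^2}.$$
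Then $h\frac d{ds}$ acts on profiles as $k\partial_\xi+h\partial_s$, and $h^2\frac d{dt}$ acts as $L+O(h)$, where $L=N\partial_\xi+\partial_\zeta$. Both operators preserve oscillating profiles.

Let $\mathcal I=k^{-1}\partial_\xi^{-1}$, where $\partial_\xi^{-1}$ is the primitive of mean zero. For an oscillating $a$, set $A=\sum_{j=0}^3(-h\mathcal I\partial_s)^j\mathcal Ia$. The sum telescopes under $k\partial_\xi+h\partial_s$, and we obtain
$$a=\frac d{ds}(hA)+h^4R,\qquad \int_s^1a\,dy=-hA+O(h^4),\qquad A_0=\mathcal Ia_0,\tag{3}$$
with $A$ and $R$ oscillating.

**Proposition 5.** *Let $Z$ and $\Theta$ be localized profiles, with $Z$ independent of $\xi$ and $\Theta$ real. Suppose that $Q=q+h^2Z$ satisfies*
$$Q_s=\langle e^{i(\theta+h\Theta)}\rangle .\tag{4}$$
*Put $w=\mathcal I\Theta_0$ and $\Lambda=-\int_s^1\rho\,\partial_\zeta^2Z_0\,dy$. For small $h>0$ there are variations $q^h$ of $q$ such that, uniformly on $D$,*
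$$\theta^h=\theta+O(h),\qquad \kappa^h=\kappa+k^2w_{\xi\xi}+O(h),$$
$$M[q^h]=M[Q]-\rho\,\mathcal I^2L^2w+(q_s\cdot\Lambda)\,w+O(h).$$

*Proof.* The terms of order $h$ in (4) give $\langle\Theta_0\rangle=0$, so $w$ is well defined. We have $z:=e^{i(\theta+h\Theta)}=Q_s+ha$, with $a$ oscillating and $a_0=\Theta_0n$. By (3),
$$z=\tilde q_s+h^5R,\qquad \tilde q=Q+h^2W,\qquad W_0=wn,$$
with $W$ and $R$ oscillating.

Let $q^h$ be the closure of $z$. Lemma 4 gives $(h^2\partial_t)^jc=O(h^5)$ for $j\le2$. This proves the formulas for $\theta^h$ and $\kappa^h$. It also gives $q^h_s-\tilde q_s=O(h^5)$ and $F[q^h]-F[\tilde q]=O(h)$. Since $F[\tilde q]=O(h^{-2})$, we get
$$M[q^h]=M[\tilde q]+O(h).$$

Next, $F[Q]=h^{-2}\Gamma$, where $\Gamma$ is a profile independent of $\xi$ and $\Gamma_0=\Lambda$. By (3),
$$F[h^2W]=h^{-1}V+O(h^2),\qquad V_0=\rho(\mathcal IL^2w)\,n,$$
with $V$ oscillating. Write $\tilde q_s=Q_s+h\tilde a$, where $\tilde a=a-h^4R$. Then
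$$\tilde q_s\times F[\tilde q]=Q_s\times F[Q]+h^{-1}\big(Q_s\times V+\tilde a\times\Gamma\big)+\tilde a\times V+O(h^2).$$
Both $\tilde a_0$ and $V_0$ are parallel to $n$, so $\tilde a\times V=O(h)$. The profile in parentheses is oscillating, and its value at $h=0$ is
$$\rho\,\mathcal IL^2w-(q_s\cdot\Lambda)\Theta_0 .$$
Integrating over $(s,1)$ by means of (3) completes the proof. ∎

### 3.2. Travelling waves

The first application uses dispersion. The wavelength of a wave sets the ratio between its moment and its curvature, and this ratio can be any positive number.

**Lemma 6.** *Let $\Pi(s,t,\xi)$ be a real oscillating profile, and let $m>0$ be smooth on $D$. For a suitable choice of $k$ and $N$ there are variations $q^h$ with*
$$\theta^h=\theta+O(h),\qquad \kappa^h=\kappa-\frac{\Pi_{\xi\xi}}m+O(h),\qquad M[q^h]=M[q]+\Pi+O(h).$$

*Proof.* Take $N=1$, $k=(\rho/m)^{1/4}$ and $w=-k^2\Pi/\rho$. Let $Q$ be the closure of
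$$z=q_s\langle e^{ihkw_\xi}\rangle=q_s+O(h^2).$$
This function is smooth in $(s,t,h)$. Hence $c=h^2\tilde c(t,h)$ and $Q=q+h^2Z(s,t,h)$, with $\tilde c$ and $Z$ smooth. Condition (4) holds with $\Theta=kw_\xi+h\chi\,\tilde c\cdot n$.

Since $Z$ does not depend on $\zeta$, we have $\Lambda=0$ and $M[Q]=M[q]+O(h^2)$. Finally, $-\rho\,\mathcal I^2L^2w=\Pi$ and $k^2w_{\xi\xi}=-\Pi_{\xi\xi}/m$. Proposition 5 gives the result. ∎

### 3.3. Axial vibrations

The second application shows that an elastica can imitate a stiffer one.

**Lemma 7.** *Suppose $\nu\equiv0$. Let $S\ge0$ be continuous with compact support in $U$, and let $\eta>0$. There is a variation $q'$ with*
$$|\theta'-\theta|<\eta,\qquad |d[q']-d[q]+S\kappa|<\eta .$$

*Proof.* By uniform approximation we may assume $S=b^2/(2\rho)$ with $b\in C_c^\infty(U)$. We first construct an extensible curve $Q$ that vibrates along its axis. We then absorb its changes of length into wrinkles.

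*The extensible curve.* Set
$$B=b\cos\zeta,\qquad X=(Bq_s)_s/\rho .$$
Choose $K>0$ with $K^2/4>\max|X_s|$, and $\psi\in C_c^\infty(U)$ equal to $1$ near the support of $b$. Recall the Bessel function
$$J_0(x)=\langle e^{ix\cos\xi}\rangle=1-x^2/4+O(x^4).$$
Let $\check q=q+h^2\check Z(s,t,h)$ be the closure of $J_0(hK\psi)\,q_s$. Define
$$Q=\check q+h^2X+\frac{h^4}\rho\big(\beta X_\zeta+(Yn)_s\big),$$
where $Y(s,t,\zeta)$ is the solution of mean zero in $\zeta$ of
$$Y_{\zeta\zeta}=2b\theta_t\sin\zeta-B\,n\cdot\partial_s\check Z_0-(S\kappa)_s\cos2\zeta .$$
Outside the support of $b$ we have $Q=\check q$.

Since $X_{\zeta\zeta}=-X$, the term $h^4\beta X_\zeta/\rho$ cancels the friction produced by $h^2X$ to leading order. Therefore
$$F[Q]=F[q]-h^{-2}Bq_s-2(bq_s)_t\sin\zeta+Y_{\zeta\zeta}\,n+O(h^2).$$
Also $Q_s=q_s+h^2(\partial_s\check Z_0+X_s)+O(h^3)$, and
$$B\,n\cdot X_s=\frac{\kappa BB_s}{\rho}+B\Big(\frac{\kappa B}\rho\Big)_s=\Big(\frac{\kappa B^2}{\rho}\Big)_s=(S\kappa)_s(1+\cos2\zeta).$$
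By the choice of $Y$, it follows that $Q_s\times F[Q]=q_s\times F[q]+(S\kappa)_s+O(h)$. Hence
$$M[Q]=M[q]-S\kappa+O(h).\tag{5}$$

*The wrinkles.* Near the support of $b$,
$$|Q_s|=1-h^2\big(K^2/4-q_s\cdot X_s\big)+O(h^3),$$
and the expression in parentheses is positive. The map $x\mapsto\operatorname{sgn}(x)\sqrt{1-J_0(x)}$ is a smooth diffeomorphism near $0$. So in this region $|Q_s|=J_0(ha)$ for a positive profile $a$ independent of $\xi$. Outside the support of $b$ the same identity holds with $a=K\psi$, and the two definitions agree on the overlap.

We can thus write $Q_s=J_0(ha)\,e^{i(\theta+h^2\vartheta)}$, with $a$ and $\vartheta$ localized. Condition (4) holds with $\Theta=a\cos\xi+h\vartheta$.

So far nothing depends on $N$ or $k$. We choose $k=(\rho N^2/E)^{1/4}$, which is the dispersion relation of the free rod. In Proposition 5 we have $w=k^{-1}a_0\sin\xi$ and $\Lambda=-Bq_s$. Using (5) and $Ek^2=\rho N^2/k^2$, we find
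$$d[q^h]=d[q]-S\kappa+\frac{\rho}{k^2}(L^2+N^2)w-Bw+O(h).$$
Here
$$(L^2+N^2)w=k^{-1}\big(2N\,\partial_\zeta a_0\cos\xi+\partial_\zeta^2a_0\sin\xi\big).$$
Since $k$ has order $N^{1/2}$, both terms containing $w$ are $O(N^{-1/2})$. We take $N$ large, and then $h$ small. ∎

## 4. The tracking problem

We first show that the residual can be changed at will inside $U$. We then construct a motion whose residual is small on $\partial U$ and zero near the tip.

### 4.1. Changing the residual in the interior

Call a smooth function $p(s,t,\kappa)$ on $D\times\mathbb R$ a *hardening law* if $p_\kappa>0$ and, for some $c_0>0$,
$$p_\kappa\ge c_0\kappa^2,\qquad p_{\kappa\kappa}/\kappa\ge c_0\qquad\text{for large }|\kappa|,$$
uniformly on $D$. For a motion, write $g[q]=M[q]-p(s,t,\kappa)$.

**Lemma 8.** *Let $p$ be a hardening law, let $q$ be bent on $(0,s_1)$, and let $\eta>0$. If $g[q]<\eta$ on $\partial U$, there is a variation $q'$ with $|\theta'-\theta|<\eta$ and*
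$$\min(g[q],0)-\eta\le g[q']\le4\eta\qquad\text{on }\overline U .$$

*Proof.* We place a barrier above all the points $(\kappa,M)$ and lower it onto the graph of $p$. Waves push the points down ahead of it.

*The barrier.* Let $\lambda_0=-2-\max|\kappa|$. Choose $A>0$ such that $A\ge2\max g[q]$, and $p_{\kappa\kappa}+A\ge1$ for $\kappa\ge\lambda_0$. For $x_0\in(0,1]$, to be fixed below, take a smooth function $\psi$ with
$$\psi=0\text{ on }(-\infty,0],\qquad 0\le\psi''\le A,\qquad \psi''=A\text{ on }[x_0,\infty).$$
Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge|\lambda_0|$ and $\lambda\in[\lambda_0,2R]$, define
$$P(\lambda,s,t,\kappa)=p(s,t,\kappa)+\psi(\kappa-\lambda)\,\chi_0(\kappa/R).$$
Then $P\ge p$, with equality for $\lambda=2R$. Since $\psi\ge A/2$ on $[2,\infty)$, the given motion satisfies $M[q]\le P(\lambda_0,s,t,\kappa)$.

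For $\kappa\ge R$, the first and second $\kappa$-derivatives of $P-p$ are $O(AR)$ and $O(A)$ respectively, uniformly in $\lambda$ and $x_0$. We can therefore fix $R$, independently of $x_0$, so that
$$P_\kappa>0\text{ everywhere},\qquad P_{\kappa\kappa}\ge1\text{ for }\kappa\ge\lambda+x_0 .$$
Now fix $x_0$ with $2Ax_0(2R-\lambda_0)\le\eta$.

Choose a smooth $a(\lambda,\kappa)$ that vanishes unless $\lambda+x_0<\kappa<2R+1$, and that satisfies $a^2\ge|P_\lambda|$ for $\lambda+2x_0\le\kappa\le2R$. We have $|P_\lambda|\le2Ax_0$ for $\kappa\le\lambda+2x_0$, and $P_\lambda=0$ for $\kappa\ge2R$. Thus, everywhere,
$$P_\lambda+a^2P_{\kappa\kappa}\ge-2Ax_0 .\tag{6}$$

*One step.* Let $\ell>0$ be small, with $j_*=(2R-\lambda_0)/\ell^2$ an integer, and put $\lambda_j=\lambda_0+j\ell^2$. Starting from $q_0=q$, we construct successive variations $q_j$ such that
$$|\kappa_j|\le2R+2\text{ on }\overline U,\qquad g[q_j]<\eta\text{ on }\partial U.\tag{7}$$

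Given $q_j$, evaluate $a$, $P$ and the derivatives of $P$ at $(\lambda_j,s,t,\kappa_j)$, and put
$$\Phi_j=M[q_j]-P\le g[q_j].$$
Let $\chi_1(x)=1-\chi_0(x/\eta)$. Set $\alpha=2\ell\,a\,\chi_1(\Phi_j)$ in $U$, and $\alpha=0$ elsewhere. By (7), $\alpha\in C_c^\infty(U)$. Apply Lemma 6 to $q_j$ with
$$m=P_\kappa,\qquad \Pi=P_\kappa\,\alpha\cos\xi-\tfrac1{12}P_{\kappa\kappa}\,\alpha^2\cos2\xi .$$
Take $h$ so small that the three errors in that lemma are at most $\ell^3$, and call the result $q_{j+1}$.

Up to these errors, the moment changes by $\Pi$ and the curvature changes by
$$\Delta=\alpha\cos\xi-\frac{P_{\kappa\kappa}}{3P_\kappa}\,\alpha^2\cos2\xi .$$
The second harmonic has been chosen so that, for every value of $\xi$,
$$\Pi-P_\kappa\Delta-\tfrac12P_{\kappa\kappa}\Delta^2=-\tfrac14P_{\kappa\kappa}\,\alpha^2+O(\ell^3).$$
Taylor's formula now gives
$$\Phi_{j+1}=\Phi_j-\ell^2\big(P_\lambda+\chi_1(\Phi_j)^2a^2P_{\kappa\kappa}\big)+O(\ell^3)\qquad\text{on }\overline U.\tag{8}$$
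The constants involve only $P$ and $a$ on a fixed compact set. They are therefore independent of $j$ and $\ell$.

*The iteration.* One step changes $\kappa_j$ and $g[q_j]$ by $O(\ell)$. Where $\alpha=0$ it changes them by $O(\ell^3)$, and all changes of this second kind add up to $O(\ell)$. Now $\alpha=0$ on $\partial U$ and wherever $|\kappa_j|\ge2R+1$. So (7) persists for all $j\le j_*$ if $\ell$ is small. The total change of angle is $O(\ell)$.

Fix a point of $\overline U$. If $\Phi_j\le2\eta$, then $\Phi_{j+1}\le2\eta+O(\ell^2)$. Otherwise (6) and (8) give $\Phi_{j+1}\le\Phi_j+2Ax_0\ell^2+O(\ell^3)$. Since $\Phi_0\le0$, we conclude that
$$g[q_{j_*}]=\Phi_{j_*}\le3\eta+O(\ell).$$

For the lower bound, note that if $g[q_j]\le\eta$, then $\alpha=0$ at this point. Otherwise $g[q_{j+1}]\ge\eta-O(\ell)\ge0$. Hence $g[q_{j_*}]\ge\min(g[q],0)-O(\ell)$. For small $\ell$, the variation $q'=q_{j_*}$ has the required properties. ∎

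Reflection in the vertical axis changes the signs of $\kappa$ and $M$, and $-p(s,t,-\kappa)$ is again a hardening law. The lemma therefore has a mirror version. If $g[q]>-\eta$ on $\partial U$, there is a variation with $|\theta'-\theta|<\eta$ and
$$-4\eta\le g[q']\le\max(g[q],0)+\eta\qquad\text{on }\overline U .$$

**Proposition 9.** *Let $q$ be bent on $(0,s_1)$, let $\varphi$ be continuous with compact support in $U$, and let $\eta>0$. There is a variation $q'$ with*
$$|\theta'-\theta|<\eta,\qquad |d[q']-d[q]-\varphi|<\eta\qquad\text{on }D .$$

*Proof.* It suffices to obtain these bounds on $\overline U$, with a fixed multiple of $\eta$ in place of $\eta$.

Suppose first that $\nu>0$. Mollify the positive part in $f$ with an even, compactly supported kernel, and approximate the function $d[q]+\varphi$ of $(s,t)$ by a smooth one. This produces a hardening law with
$$|p-f-d[q]-\varphi|<\eta\qquad\text{on }D\times\mathbb R .$$
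In particular $|g[q]|<\eta$ on $\partial U$. Apply Lemma 8, and then its mirror version with $2\eta$. We obtain a variation with $|\theta'-\theta|<3\eta$ and $-8\eta\le g[q']\le6\eta$. Hence $|d[q']-d[q]-\varphi|<9\eta$.

Suppose now that $\nu\equiv0$. Apply the first case with the auxiliary coefficients $\nu=1$ and $\omega=R$, where $R>\max|\kappa|$. These coefficients do not alter the residual of $q$. In terms of the true residual, the resulting variation satisfies
$$|d[q']-S\kappa'-d[q]-\varphi|<\eta,\qquad S=\big((\kappa')^2-R^2\big)_+ .$$
The function $S$ is continuous and nonnegative, with compact support in $U$. Lemma 7, applied to $q'$ and $S$, completes the proof. ∎

### 4.2. The boundary of the space-time rectangle

**Proposition 10.** *Under the hypotheses of Theorem 1, there are $s_1<1$ and a motion $q$, bent on $(0,s_1)$ and with the prescribed initial and final states, such that*
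$$|\theta-\hat\theta|<\delta\text{ on }D,\qquad d[q]=0\text{ for }s\ge s_1,\qquad |d[q]|<\delta\mu\omega\text{ on }\partial U .$$

*Proof.* Fix $s_0<1$ such that both states satisfy the straight tip conditions on an interval $[s_0',1]$ with $s_0'<s_0$. We treat in turn the two ends of the time interval, the intermediate times, the tip and the anchor.

*Step 1: the initial and final times.* Let $\theta^0$, $\Omega$ and $n$ be the angle, angular velocity and normal of the initial state, and let $n_*=n(1)$. Take $\psi\in C_c^\infty(s_0',s_0)$ with integral $1$. For $\phi\in C_c^\infty(0,s_0)$, consider
$$\theta^-=\theta^0+t\Omega+\tfrac12t^2\phi+c(t)\psi ,$$
where the real function $c$ is determined by $c(0)=0$ and
$$n_*\cdot q(1,t)=n_*\cdot q^0(1).$$
The derivative of the left side with respect to $c$ equals $1$ at $t=c=0$. So $c$ exists and is analytic for small $|t|$. Moreover $c'(0)=-n_*\cdot v^0(1)=0$, so the initial state is the prescribed one. The piece $[s_0,1]$ stays straight and slides along its own line. Hence $d[q]=0$ there.

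Write $V_\phi(s)=\int_0^s\phi\,n\,dy$. The condition $c''(0)=0$ defines an affine hyperplane $\mathcal H\subset C_c^\infty(0,s_0)$, parallel to $\mathcal H_0=\{\phi:\ n_*\cdot V_\phi(1)=0\}$. For $\phi\in\mathcal H$,
$$d[q](\cdot,0)=d_0-\mathcal K\phi,\qquad \mathcal K\phi(s)=\int_s^1n(y)\cdot\Big(\int_y^1\rho V_\phi\Big)dy,$$
with $d_0$ independent of $\phi$. We claim that $\mathcal K\mathcal H_0$ is uniformly dense in the space of continuous functions vanishing on $[s_0,1]$.

Indeed, let $\pi$ be a finite measure on $[0,s_0)$ that annihilates $\mathcal K\mathcal H_0$. Put $\Xi(y)=\pi([0,y])$ for $y<s_0$, and $\Xi=0$ afterwards. Fubini's theorem gives
$$\int_0^1\rho\,V_\Xi\cdot V_\phi\,ds=0\qquad\text{for all }\phi\in\mathcal H_0 .$$
Take $\Xi_j\in C_c^\infty(0,s_0)$ converging to $\Xi$ in $L^1$. Take also nonnegative $\psi_j\in C_c^\infty(s_0',s_0)$ of integral $1$, concentrating at $s_0$. Then
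$$\phi_j=\Xi_j-\big(n_*\cdot V_{\Xi_j}(1)\big)\psi_j\in\mathcal H_0 .$$
The fields $V_{\phi_j}$ converge boundedly to $V_\Xi$ on $[0,s_0)$, and to the tangential part of $V_\Xi$ on $[s_0,1]$. In the limit we get $\int_0^{s_0}\rho|V_\Xi|^2\le0$. Thus $\Xi=0$ and $\pi=0$, and the claim follows from the Hahn–Banach theorem.

We can therefore choose $\phi\in\mathcal H$ so that $|d[q](\cdot,0)|<\delta\mu\omega$ on $[0,s_0]$. After a small perturbation we may assume $\phi\not\equiv0$. At a point where $\phi_s\ne0$ we have $\kappa_{tt}(s,0)\neq0$, so the curvature there is nonzero for small $t\ne0$. The same construction at time $T$ gives an angle $\theta^+$.

*Step 2: the intermediate times.* Call a function of $t$ *Gevrey* if its $j$-th derivative is bounded by $C^{j+1}(j!)^2$ for all $j$. This class contains analytic functions and cutoff functions, and it is closed under products and exponentials.

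Choose $t_0$ so small that $\theta^-$ on $[0,3t_0]$ and $\theta^+$ on $[T-3t_0,T]$ have the above properties and differ from $\hat\theta$ by less than $\delta$. Choose a polynomial, equal to $-\pi/2$ for $s=0$, that differs from $\hat\theta$ by less than $\delta$. Join these three angles by a Gevrey partition of unity in $t$, keeping $\theta^-$ for $t\le2t_0$ and $\theta^+$ for $t\ge T-2t_0$.

Then add a term $b(t)\psi(s)$. Here $b$ is a Gevrey cutoff supported in $[t_0,T-t_0]$ and equal to $1$ on $[2t_0,T-2t_0]$, and $\psi\in C_c^\infty(0,s_0)$ has small sup norm and large $\max|\psi'|$. The resulting motion is bent on $(0,s_0)$ and satisfies $|\theta-\hat\theta|<\delta$. Its tip position $p(t)=q(1,t)$ and tip angle $\vartheta(t)=\theta(1,t)$ are Gevrey.

*Step 3: the tip.* On $(1-h,1]$ we seek a curve with tip position $p$, tip angle $\vartheta$ and $M=E\kappa$. Let $\mathcal L_y=\rho(y)\partial_t^2+\beta(y)\partial_t$. The angle $\theta^\sharp$ of this curve must solve
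$$\theta^\sharp(s)=\vartheta+\int_s^1\frac{dy_1}{E(y_1)}\int_{y_1}^1dy_2\;e^{i\theta^\sharp(y_2)}\times\int_{y_2}^1\mathcal L_{y_3}\Big(p-\int_{y_3}^1e^{i\theta^\sharp(y_4)}dy_4\Big)dy_3 .\tag{9}$$

Let $x=(s-1+h)/h\in(0,1]$. For $0<r\le1$, define
$$w_j(s)=\frac{(rx)^j}{(j!)^2},\qquad \|a\|=\sum_{j\ge0}\sup_{s,t}\,w_j\,|\partial_t^ja| .$$
Since $\binom jl w_j\le w_lw_{j-l}$, the functions with continuous time derivatives of all orders and finite norm form a Banach algebra. Fix $r$ so that $\vartheta$, $p'$ and $p''$ have finite norms. These norms do not depend on $h$.

For $j\ge1$, the substitution $v=x/x'$ gives
$$x^j\int_x^1\frac{(x'-x)^3}{(x')^{j+2}}\,dx'\le\int_0^1(1-v)^3v^{j-1}dv=\frac6{j(j+1)(j+2)(j+3)} .$$
For $j=0$ the left side is at most $1$. Consequently, for all $j\ge0$,
$$w_j(s)\int_s^1\frac{(y-s)^3}{w_{j+2}(y)}\,dy\le\frac{9h^4}{r^2}.\tag{10}$$
The same bound holds with $w_{j+1}$ in the denominator, because $w_{j+1}\ge w_{j+2}$.

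The weights are nondecreasing in $s$. Leibniz's rule and (10) therefore give
$$\Big\|\int_{s<y_1<y_2<y_3<y_4<1}\frac{a(y_2)\times\mathcal L_{y_3}\tilde a(y_4)}{E(y_1)}\,dy\Big\|\le Ch^4\|a\|\,\|\tilde a\| .$$
The term of (9) containing $p$ is a real-linear operator of norm $O(h^3)$ applied to $e^{i\theta^\sharp}$. So, for small $h$, the right side of (9) is a contraction of the closed unit ball centered at $\vartheta$. By (9), the fixed point is smooth in both variables.

The same contraction argument applies on any subinterval of time. On $[0,t_0]$ and $[T-t_0,T]$ the tip slides along a fixed line, so $\vartheta$ itself is a fixed point there. By uniqueness, $\theta^\sharp=\vartheta$ at these times.

For $h'\ll h$, replace $q$ by the closure of
$$\exp i\Big(\theta+\chi_0\Big(\frac{1-s}{h'}\Big)(\theta^\sharp-\theta)\Big),$$
where $\chi_0$ is the cutoff from Lemma 8, and Lemma 4 is used on $(0,s_0)$. The change is confined to $t\in[t_0,T-t_0]$. The change of angle tends uniformly to zero with $h'$, since $\theta^\sharp=\theta$ at $s=1$. For small $h'$ the motion is therefore still bent on $(0,s_0)$, and still satisfies $|\theta-\hat\theta|<\delta$.

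Put $s_1=1-h'$. The tip position is still $p$, so $M=E\kappa$ on $[s_1,1]$. Since $\theta^\sharp_s(1,t)=0$, we also have $|\kappa|<\omega$ there if $h'$ is small. Thus $d[q]=0$ on $[s_1,1]$.

*Step 4: the anchor.* For each $t$, the real numbers $b$ such that
$$\big|M[q](0,t)-f(0,\kappa(0,t)+b)\big|<\delta\mu(0)\omega(0)$$
form a nonempty open interval. This interval contains $0$ for $t$ near $0$ and $T$. A partition of unity gives a selection $b\in C_c^\infty(0,T)$.

Take $\psi\in C_c^\infty([0,1))$ with $\psi(0)=0$ and $\psi'(0)=1$. Replace $q$ by the closure, again on $(0,s_0)$, of
$$\exp i\big(\theta+h\,b(t)\,\psi(s/h)\big).$$
The motion is unchanged for $s\ge s_0$ and for $t$ near $0$ and $T$. The curvature at $s=0$ increases by exactly $b$. As $h\to0$, the changes in the angle and in its first two time derivatives tend uniformly to zero, by Lemma 4. Hence so does the change in $M$. For small $h$, all the requirements hold. ∎

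### 4.3. Proof of Theorem 1

Take $q$ and $s_1$ from Proposition 10. The points of $\overline U$ where $|d[q]|\ge\delta\mu\omega$ form a compact subset of $U$. Let $\chi:U\to[0,1]$ be continuous, compactly supported and equal to $1$ on this set. Put $\varphi=-\chi\,d[q]$. Then $|d[q]+\varphi|<\delta\mu\omega$ on $\overline U$.

Proposition 9, with $\eta$ small, gives a variation $q'$ such that $|\theta'-\hat\theta|<\delta$ on $D$ and $|d[q']|<\delta\mu\omega$ on $\overline U$. This variation has the prescribed initial and final states, and its residual vanishes for $s\ge s_1$. By Lemma 3, it gives a regular solution with $|u|<\delta$. ∎

## 5. The dynamic optimal control problem

We now return to the problem posed in [3, Section 4]. We then show that Theorem 1 needs fast controls and fails under constant internal friction, and we prove uniqueness for the elastica.

### 5.1. The value of the problem

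Given $q^*\in\mathbb R^2$ and $T,\tau>0$, the problem is to minimize
$$\mathcal J=\frac12\int_0^T\!\!\int_0^1u^2\,ds\,dt+\frac1{2\tau}\int_0^T|q(1,t)-q^*|^2dt+\frac12\int_0^1\rho\,|q_t(s,T)|^2ds$$
over solutions of (1) with a given initial state and $|u|\le1$.

**Corollary 11.** *Suppose that the initial state has a straight tip. The infimum of $\mathcal J$ over regular solutions is*
$$\frac T{2\tau}\,(|q^*|-1)_+^2 .$$
*It is not attained unless $q^0(1)$ is the point of the closed unit disc nearest to $q^*$. The same holds in any larger class of inextensible solutions whose tip is continuous in time.*

*Proof.* Inextensibility gives $|q(1,t)|\le1$, which proves the lower bound. Equality forces the tip to be at the nearest point at all times, including $t=0$.

Every point of the disc is the endpoint of a broken line made of two segments of length $1/2$. Smoothing the angle of this line near $s=0$ and $s=1/2$, we find a rest state $(q^1,0)$ with a straight tip such that $q^1(1)$ is arbitrarily close to the nearest point.

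Let $\hat\theta$ pass from the initial angle to that of $q^1$ during $[0,\delta]$, and stay constant afterwards. The solutions given by Theorem 1 end at rest, have $|u|<\delta$, and satisfy $|q(1,t)-q^1(1)|\le\delta$ for $t\ge\delta$. As $\delta\to0$, their cost tends to $\frac T{2\tau}|q^1(1)-q^*|^2$. ∎

Thus the tip can be held near points outside the static reachable set of [3] at arbitrarily small cost. Apart from the exceptional case, the optimality system derived there describes no minimizer for these initial states. The simulations in [3] include internal friction and use finitely many links, so they do not conflict with the corollary.

### 5.2. Internal friction and slow controls

Define the energy
$$\mathcal E(t)=\int_0^1\Big(\frac\rho2|q_t|^2+\frac E2\kappa^2+\frac\nu4(\kappa^2-\omega^2)_+^2\Big)ds .$$
Note that $|\theta+\pi/2|\le C\sqrt{\mathcal E}$, so a rod of small energy is nearly straight.

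**Proposition 12.** *A regular solution of (1) that starts straight and at rest satisfies*
$$\max_{[0,T]}\sqrt{\mathcal E}\le C\big(\|u\|_\infty+T\|u_t\|_\infty\big),$$
*where $C$ depends only on the coefficients. If the internal friction $-\gamma q_{sssst}$, with constant $\gamma>0$, is added to the right side of (1), then regular solutions starting straight and at rest satisfy*
$$\max_{[0,T]}\mathcal E\le\frac1{4\gamma}\int_0^T\!\!\int_0^1(\mu\omega u)^2\,ds\,dt .$$

*Proof.* Multiply (2) by $q_t$, including the friction term when present, and integrate by parts. The boundary terms vanish. Since $|q_{sst}|\ge|\kappa_t|$, we get
$$\mathcal E'\le\int_0^1\big(\mu\omega u\,\kappa_t-\gamma\kappa_t^2\big)\,ds .$$
For $\gamma=0$, integrate by parts in time and use $\|\kappa\|_{L^2}\le C\sqrt{\mathcal E}$. For $\gamma>0$, use Young's inequality. ∎

Theorem 1 therefore fails for every constant $\gamma>0$. For small $T$, it also fails under any fixed bound on $u_t$.

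### 5.3. Uniqueness for the dynamic elastica

**Proposition 13.** *If $\nu\equiv0$, two regular solutions of (1) with the same control and the same initial state coincide.*

*Proof.* Let $q$ and $\tilde q$ be the two motions. Set
$$z=q-\tilde q,\qquad y=\theta-\tilde\theta,\qquad Y=-\int_s^1(\rho z_t+\beta z),\qquad \mathcal N=\frac12\int_0^1\big(\rho|z_t|^2+Ey_s^2\big)ds .$$
All norms below are in $L^2(0,1)$. The norms of $y$, $z$, $z_s$, $z_{ss}$, $Y$ and $Y_s$ are $O(\sqrt{\mathcal N})$.

We have $F[q]-F[\tilde q]=Y_t$ and, by Lemma 3, $M[q]-M[\tilde q]=Ey_s$. Hence
$$Y_t\cdot\tilde n=-(Ey_s)_s-F[q]\cdot(n-\tilde n),\qquad z_{st}=y_t\tilde n+i\theta_tz_s .$$
Multiplying the difference of the two equations by $z_t$ and integrating by parts gives
$$\mathcal N'\le\int_0^1F[q]\cdot\big(n(1-e^{-iy})\big)\,y_t\,ds-\int_0^1Y_t\cdot(i\theta_tz_s)\,ds .$$

The first integrand is the time derivative of a term $O(y^2)$, plus a term $O(y^2)$. In the second integral we move the time derivative off $Y$ and use
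$$\int_0^1Y\cdot(i\theta_tz_{st})\,ds=-\int_0^1(\theta_tY)_s\cdot(iz_t)\,ds=O(\mathcal N).$$
It follows that
$$\mathcal N(t)\le C\|y\|^2+C\sqrt{\mathcal N}\,\|z_s\|+C\int_0^t\mathcal N .$$

As long as $|y|\le1$, we have $\|y\|\le C\|z_s\|$. By interpolation, for every $\eta>0$,
$$\|z_s\|^2\le\eta\,\mathcal N+C_\eta\|z\|^2\le\eta\,\mathcal N+C_\eta'\int_0^t\mathcal N .$$
Gronwall's lemma gives $\mathcal N=0$ as long as $|y|\le1$, and hence on all of $[0,T]$ by continuity. ∎
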